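# Optimal Selective Tracking in Federated Learning with Adaptive Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Drift correction protects federated training from data heterogeneity, but the corrections must be kept up to date. Selective tracking, proposed for gradient-corrected federated Adam, saves communication by letting only a few clients report. We determine how much client selection can save for convex losses in an arbitrary norm. The answer is one number $\rho_n$, the largest root-mean-square size of a Gaussian combination of $n$ unit gradients. In high dimension, the optimal error after $N\gtrsim n\log n$ uploads is $GR\rho_n/N$ for Lipschitz losses and $LR^2(\rho_n/N)^2$ for smooth losses. The lower bounds hold for arbitrary protocols. They match our upper bounds up to a power of the UMD constant of the norm, which is logarithmic in the geometries of Adam and Muon. Selection therefore saves a factor $\sqrt n$ in Euclidean geometry, $n^{1/p}$ in $\ell_p$ for $p\ge2$, and at most logarithmic factors in the worst case for Adam and Muon. In Adam's geometry we also identify when it does help: the cost is set by the coordinatewise second moment of the client gradients. An explicit algorithm with preconditioned local steps attains this cost.

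## 1 Introduction

In federated learning (FL), local training pulls each client toward its own optimum. SCAFFOLD (Karimireddy et al., 2020) cancels this drift with a correction term for each client. The paper *Gradient Correction in Federated Learning with Adaptive Optimization*, cited below as FAdamGC, places such corrections inside Adam. It also proposes *selective tracking*, in which only some clients refresh their corrections in a round. Its experiments suggest that few are needed, but its stated rates do not quantify the effect.

For SGD, the benefit of sampling clients is explained by Euclidean finite-sum theory. Adam is instead associated with the $\ell_\infty$ norm, and Muon with the spectral norm (Bernstein & Newhouse, 2024; Xie et al., 2025). Euclidean bounds lose a power of the dimension in these norms. This leaves two questions:

1. *How many **client uploads** does drift correction need, and how does the answer depend on the geometry?*
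2. *Which **property of the data** decides whether selecting clients helps an adaptive method?*

**Key Challenges.** Sampling errors need not cancel outside Euclidean space. A preconditioner can exploit whatever cancellation is present, but the right one depends on gradients at a point that is not yet known. It must be learned from the same few uploads that drive the optimization.

**Our Contributions.**

- We give a method, Second-Moment Tracking (SMT), with error $O(\beta^3GR\rho_n/N)$ in every norm, where $\beta$ is the UMD constant. For smooth losses it has the accelerated rate, with no assumption on heterogeneity (Secs. 4 and 5).
- We prove that the dependence on $\rho_n$ and $N$ is optimal. The lower bound allows adaptive client selection, unlimited local computation, and messages much longer than the model (Sec. 6).
- In Adam's geometry we show that the optimal error is $R\mathcal H/N$ up to logarithms, where $\mathcal H$ bounds $\sum_j(\sum_i g_{ij}^2)^{1/2}$ over client subgradients $g_i$. In this geometry SMT is explicit and runs with stochastic local steps (Secs. 4.2, 5 and 6).

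## 2 Related Works

**Client Sampling.** For Euclidean finite sums with proximal oracles, Woodworth & Srebro (2016) established the small-$\varepsilon$ complexities $n+\sqrt n\,GR/\varepsilon$ and $n+\sqrt{nLR^2/\varepsilon}$, up to logarithms. This is the closest earlier result, and our lower bound borrows its pairing of clients. With a Euclidean potential, SMT is a variant of Point-SAGA (Defazio, 2016). Grudzień et al. (2023) combine accelerated local training with sampling, and R. Wang (2026) studies capped participation under Hessian similarity. Katyusha (Allen-Zhu, 2017) permits other norms, but it needs a strongly convex regularizer, whose range on the $\ell_\infty$ ball is $\Omega(d)$.

**Adaptive Optimizers and Geometry.** Recent analyses of adaptive or normalized local training include Cheng & Glasgow (2025), Z. Wang et al. (2026), and Pan et al. (2026). Gradient queries alone cannot give acceleration under $\ell_\infty$ smoothness in high dimension (Guzmán & Nemirovski, 2015). Sherman (2017) bypassed the regularizer obstacle for bilinear problems with area convexity, and Sidford & Tian (2018) gave randomized methods for $\ell_\infty$ regression.

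**Techniques.** We obtain an area-convex function by Burkholder's (1981) method and then average it over Gaussian combinations of the clients. Foster et al. (2017) introduced Burkholder functions and randomly signed sums into adaptive online learning. Our local solver is dual averaging (Xiao, 2010) with the two outputs of gradient sliding (Lan, 2016). The lower bound uses round elimination (Miltersen et al., 1998; Sen & Venkatesh, 2008).

## 3 Background and Preliminaries

**System Model.** Let $E=(\mathbb R^d,\|\cdot\|)$, with dual space $E^*$ and dual norm $\|\cdot\|_*$. The problem is

$$\min_x f(x)=\frac1n\sum_{i=1}^n f_i(x).$$

The server chooses who uploads next from the earlier uploads and shared randomness. An upload may be any function of this information and the client's loss. We count the total number $N$ of uploads, whether they carry models or corrections. Computation and downlink are free. A *round* consists of $S$ simultaneous uploads.

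**Gaussian Averages.** For $g=(g_1,\dots,g_m)\in(E^*)^m$ and independent standard Gaussians $\gamma_i$, define

$$\|g\|_\gamma=\Big(\mathbb E\Big\|\sum_i\gamma_ig_i\Big\|_*^2\Big)^{1/2},\qquad \rho_m=\max_{\|g_i\|_*\le1}\|g\|_\gamma .$$

The sequence $\rho_m$ is nondecreasing and subadditive, and $\sqrt m\le\rho_m\le m$. We use two standard facts:

$$\|g\|_\gamma^2\le \frac{4\rho_m^2}{m}\sum_i\|g_i\|_*^2, \tag{1}$$

$$\mathbb E\Big\|\sum_i\gamma_ig_i\Big\|_*\ge\tfrac12\|g\|_\gamma . \tag{2}$$

For (1), normalize $\sum_i\|g_i\|_*^2=m$. Replace each nonzero $g_i$ by $k_i=\lceil\|g_i\|_*^2\rceil$ copies of $g_i/\sqrt{k_i}$. This preserves the law of the Gaussian sum and leaves at most $2m$ vectors in the unit ball. Fact (2) follows from the Gaussian Poincaré inequality.

For $\ell_p^d$ with $2\le p\le\infty$ and $d\ge m$, the usual type estimates give $\rho_m\asymp m^{1-1/p}$. For $\ell_\infty$,

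$$\sqrt{2/\pi}\sum_j\Big(\sum_ig_{ij}^2\Big)^{1/2}\le\|g\|_\gamma\le\sum_j\Big(\sum_ig_{ij}^2\Big)^{1/2}. \tag{3}$$

The right side is $\sqrt m$ times the sum of the Adam denominators formed from the client gradients.

**UMD Constants.** Let $\beta$ be the least constant such that

$$\mathbb E\Big\|\sum_k\tau_k d_k\Big\|^2\le\beta^2\,\mathbb E\Big\|\sum_k d_k\Big\|^2$$

for all finite $E$-valued martingales with differences $d_k$ (the initial value counts as $d_0$) and all predictable $\tau_k\in[-1,1]$. The constant is the same for $E^*$. It equals $1$ for Euclidean norms and is bounded independently of $d$ for $\ell_p$, $1<p<\infty$ (Hytönen et al., 2016, Sec. 4.2).

The nuclear norm on $k\times k$ matrices has $\beta=O(\log 2k)$ (Randrianantoanina, 2002). By duality and restriction, $\beta=O(\log2d)$ for the spectral norm and for $\ell_\infty$.

## 4 Design of SMT

### 4.1 Motivation and Challenges

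**Why Does Geometry Matter?** Consider $n$ gradients of $\ell_1$ norm $G$. If all are spread evenly over the same coordinates, then (3) is of order $\sqrt n\,G$, and errors from different clients cancel. If their supports are disjoint, it is of order $nG$, and nothing cancels. Under a Euclidean bound, both cases give $\sqrt n\,G$.

**Problem with a Fixed Preconditioner.** The best diagonal metric for a Euclidean method is proportional to $(\sum_ig_{ij}^2)^{1/2}$. This profile changes with the point where the gradients are evaluated. A fixed metric that covers every possible profile costs a power of $d$.

### 4.2 Second-Moment Tracking

**Key Idea.** One potential function supplies the model, the corrections and the preconditioner. Each client's local problem produces a negative term that pays for the resulting change in the potential.

Rescale so that a minimizer lies in the unit ball $\mathcal B$. Let $S$ divide $n$, and partition the clients into $S$ groups $I$ of size $m=n/S$. For $g\in(E^*)^n$ put

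$$[\![g]\!]^2=\frac1S\sum_I\|(g_i)_{i\in I}\|_\gamma^2 .$$

The server's state is $s=(U,V,Z)\in E^*\times E^n\times E^n$. Pairings of $n$-tuples are summed over clients, and $h^*$ denotes the convex conjugate of $h$.

**Definition 4.1.** Fix $\Gamma>0$. A function $W(s)$ is a *$\Theta$-potential* if it has the following two properties.

**(P1)** Each state has a center $c\in E$, tuples $y,z\in(E^*)^n$ with $\sum_iy_i=0$, and finite convex functions $h_i$ for which the following holds. Let $\mathcal S$ contain one client from each group. Let $\sigma=\pm1$, $a_i\in\mathcal B$, $u_i\in E^*$ and $v_i=c-a_i$. Then the update

$$U^+=U-\sum_{i\in\mathcal S}u_i,\qquad V_i^+=V_i+v_i,\quad Z_i^+=Z_i+\sigma v_i\quad(i\in\mathcal S) \tag{4}$$

satisfies

$$W(s^+)-W(s)\le\sum_{i\in\mathcal S}\big[\langle y_i+\sigma z_i,v_i\rangle-\langle u_i,c\rangle+h_i(v_i)+h_i^*(u_i)\big].$$

**(P2)** For every state, every $x\in\mathcal B$, and all $w,w'\in(E^*)^n$ with $\sum_iw_i=0$,

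$$\langle U,x\rangle+\langle w,V\rangle+\langle w',Z\rangle\le W(s)-W(0)+\Theta S\Big(\Gamma+\frac{[\![w]\!]^2+[\![w']\!]^2}{\Gamma}\Big).$$

---

**Algorithm 1: SMT.** Start from $s=0$. For $t=1,\dots,T$:

1. The server computes $c$, $y$ and the $h_i$ from $s$.
2. It independently draws a uniform sign $\sigma_t$ and one uniform client from each group. These clients form $\mathcal S_t$.
3. Each $i\in\mathcal S_t$ computes
$$a_i\in\arg\min_{a\in\mathcal B}\ f_i(a)-\langle y_i,a\rangle+h_i(c-a).$$
It uploads $a_i$ and the multiplier $u_i\in\partial h_i(c-a_i)$ from its optimality condition.
4. The server applies (4).

Output the average $\hat x$ of all uploaded points $a_i$.

---

**The Potential for Adam's Geometry.** For $\ell_\infty$, the potential is a sum over coordinates. In each coordinate set

$$r_I=\Big(\sum_{i\in I}\big[(V_i-b)^2+Z_i^2\big]\Big)^{1/2},\quad \Lambda_I=\frac\Gamma d\cosh\frac{r_I}5,\quad \Lambda=\sum_I\Lambda_I,\quad W=\sqrt{2(U^2+\Lambda^2)}, \tag{5}$$

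where the scalar $b$ minimizes $\Lambda$. For $i\in I$, set

$$c=\frac{2U}W,\qquad y_i=\frac{2\Lambda\Lambda_I}{5W}\,\frac{\tanh(r_I/5)}{r_I}\,(V_i-b),\qquad H_I=\frac{W\Lambda_I}{2\Lambda}.$$

The ratio is extended continuously at $r_I=0$. Define $z_i$ like $y_i$, with $Z_i$ in place of $V_i-b$. Let $h_i(v)=\frac12\|v\|_{H_I}^2=\frac12\sum_jH_{I,j}v_j^2$. In each coordinate, the preconditioner $H_I$ dominates $(\sum_{i\in I}y_i^2)^{1/2}$.

Step 3 can then be replaced by $K$ local steps. Let $\mu_0=-y_i$, and let $g_k$ be a stochastic subgradient at $x_{k-1}$. Set

$$\mu_k=\tfrac{k-1}{k+1}\mu_{k-1}+\tfrac2{k+1}(g_k-y_i)\quad(k\ge1),\qquad x_k=\operatorname{clip}_{[-1,1]}(c-\mu_k/H_I)\quad(k\ge0). \tag{6}$$

The client uploads $a_i=\frac2{K(K+1)}\sum_{k=1}^Kk\,x_k$ and $u_i=H_I(c-x_K)$. As in FAdamGC, the correction enters before the first moment is formed.

## 5 Convergence Analysis

Proofs for this section are in Appendices A–C.

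**Assumption 5.1.** Each $f_i:\mathbb R^d\to\mathbb R$ is convex, and $f$ has a minimizer $x^*$ with $\|x^*\|\le R$. Write $f^*=f(x^*)$.

**Theorem 5.2.** *Under Assumption 5.1, suppose that $[\![g]\!]\le\mathcal H$ whenever $\|x\|\le R$ and $g_i\in\partial f_i(x)$ for all $i$. For every norm there is a potential for which SMT satisfies*

$$\mathbb Ef(\hat x)-f^*\le\frac{108\,\beta^3R\,\mathcal H}{T}.$$

*If every $f_i$ is $G$-Lipschitz, one can take $\mathcal H=G\rho_{n/S}$. For $S=1$ the error is then $O(\beta^3GR\rho_n/N)$.*

**Novelty in the Proof.** Giving each client its own regularizer costs the sum of the norms of the corrections. We apply one regularizer to the Gaussian combination $\sum_i\gamma_iy_i$ and average over $\gamma$. The average has enough curvature for whichever client is sampled, and its cost is governed by $\|y\|_\gamma$. The signed table $Z$ transfers the guarantee from the sampled replies to the full objective.

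**Remark.** With one sampled client per step, the AdaGrad bound (Duchi et al., 2011) is of order $R\mathcal H/\sqrt{nN}$, provided that $\mathcal H$ is enlarged to take the worst point separately in each coordinate. Theorem 5.2 gains a factor $\sqrt{N/n}$, up to logarithms, and needs no such enlargement.

**Theorem 5.3.** *Under Assumption 5.1, suppose that $\|\nabla f_i(x)-\nabla f_i(x')\|_*\le L\|x-x'\|$ for all $i,x,x'$. For $0<\varepsilon\le LR^2/2$, a restarted version of SMT reaches expected error $\varepsilon$ in*

$$O\Big(\frac nS\log\frac{LR^2}\varepsilon+\beta^3\rho_{n/S}\sqrt{\frac{LR^2}\varepsilon}\Big)$$

*rounds of $S$ uploads.*

This result needs no bound on the gradients or on their dissimilarity.

**Theorem 5.4.** *For $\ell_\infty$, Theorems 5.2 and 5.3 hold for the explicit potential (5), with $\beta^3$ replaced by $O(\log^22d)$. In the setting of Theorem 5.2, suppose also that the stochastic subgradients are unbiased and satisfy $\mathbb E\|g\|_2^2\le G_2^2$ on the ball. Then the local steps (6) give*

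$$\mathbb Ef(\hat x)-f^*=O\Big(\frac{R\mathcal H\log^22d}{T}+RG_2\sqrt{\frac{d\log2d}{KT}}\Big).$$

## 6 Lower Bounds

Write $\ell_p^M(E)$ for the $\ell_p$ sum of $M$ copies of $E$. The number $M$ plays the role of the large dimension in Euclidean lower bounds. Below, $c_0$ and $C$ are absolute positive constants.

**Theorem 6.1.** *Let $E$ be any finite-dimensional normed space, let $2\le p\le\infty$ and $N\ge n\ge2$, and let $M\ge CN^5\log(NB)$. Consider any randomized protocol on $\ell_p^M(E)$ that uses at most $N$ uploads of $B$ bits each. There are instances satisfying Assumption 5.1 on which its expected error is at least*

$$c_0\,GR\,\frac{\rho_n(E)}N\quad\text{for $G$-Lipschitz losses},\qquad c_0\,LR^2\Big(\frac{\rho_n(E)}N\Big)^2\quad\text{for $L$-smooth losses}.$$

*In the Lipschitz instance, every tuple of subgradients satisfies $\|g\|_\gamma\le2G\rho_n(E)$.*

**Novelty in the Proof.** Each pair of clients holds a pointer-chasing problem, encoded by two convex sets. All these problems must share a solution in one unit ball. We take the vector that norms a Gaussian combination of their separate solutions. Each pair then receives an amplitude of order $\rho_n/n$, whatever the norm.

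**Corollary 6.2.** *Let $N\ge Cn\log n$, and let the dimension be large enough for Theorem 6.1.*

*(a) On $\ell_2^M(E)$, both lower bounds are attained up to factors $O(\beta(E)^3)$ and $O(\beta(E)^6)$, respectively.*

*(b) The same holds on $\ell_p^d$, $2\le p\le\infty$, with $\rho_n\asymp n^{1-1/p}$, and for the spectral norm with $\rho_n\asymp n$. Here $\beta$ is the constant of the ambient norm.*

*(c) On $\ell_\infty^d$, fix any $\mathcal H\in[\sqrt n\,G,nG]$. The optimal error over $G$-Lipschitz losses with $\|g\|_\gamma\le\mathcal H$ is $R\mathcal H/N$, up to a factor $O(\log^22d)$.*

The proofs, including the passage from real vectors to bits, are in Appendix D.

**Remark.** Apply Theorem 6.1 with two clients, and give each of the two losses to half of the population. This shows that a protocol in which everyone reports in every round needs $\Omega(nGR/\varepsilon)$ uploads for Lipschitz losses and $\Omega(n\sqrt{LR^2/\varepsilon})$ for smooth losses. The saving from selection is therefore $n/\rho_n$, up to powers of $\beta$.

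*Table 1: Uploads for smooth losses in high dimension, with $\kappa=LR^2/\varepsilon$. Logarithms, constants depending on $p$, and an additive $n$ are omitted.*

| Geometry | Euclidean bound after norm conversion | Optimal | Saving from selection |
|---|---|---|---|
| $\ell_2$ (SGD) | $\sqrt{n\kappa}$ | $\sqrt{n\kappa}$ | $\sqrt n$ |
| $\ell_p$, $p>2$ | $d^{1/2-1/p}\sqrt{n\kappa}$ | $n^{1-1/p}\sqrt\kappa$ | $n^{1/p}$ |
| $\ell_\infty$ (Adam) | $\sqrt{dn\kappa}$ | $n\sqrt\kappa$ | $1$ |
| Spectral, $k\times k$ (Muon) | $\sqrt{kn\kappa}$ | $n\sqrt\kappa$ | $1$ |

## 7 Conclusion

The number of uploads that drift correction needs is governed by the Gaussian average of the client gradients. In Adam's geometry this average is the sum of the second-moment denominators. Selection helps to the extent that clients use the same coordinates.

The results have three limits. They concern convex losses and a new algorithm, so they give no guarantee for FAdamGC itself. The potential for general norms is not claimed to be efficiently computable. Finally, the total number of uploads is determined, but the number of rounds for intermediate $S$ remains open for general norms. Our bounds on rounds agree up to logarithms for every $S$ in the worst case for Adam and Muon.

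# Appendix

Throughout, $R=1$. The general case follows by rescaling.

## A Analysis of SMT (Theorems 5.2 and 5.3)

Define the residual of a reply $(a_i,u_i)$ by

$$e_i=f_i(a_i)-f_i(x^*)-\langle y_i,a_i-x^*\rangle-\langle u_i,c-x^*\rangle+h_i(v_i)+h_i^*(u_i).$$

An exact reply has $e_i\le0$. Indeed, optimality gives $f_i(a_i)-f_i(x^*)\le\langle y_i+u_i,a_i-x^*\rangle$, and $\langle u_i,v_i\rangle=h_i(v_i)+h_i^*(u_i)$.

**Lemma A.1.** *Run SMT with a $\Theta$-potential. Suppose that every residual has expectation at most $e$, conditionally on the earlier rounds. For $g_i\in\partial f_i(\hat x)$,*

$$\mathbb Ef(\hat x)-f^*\le\frac\Theta T\Big(\Gamma+\frac{5\beta^2\,\mathbb E[\![g]\!]^2}\Gamma\Big)+e. \tag{7}$$

*Proof.* For the analysis, let every client compute a reply in every round, as in Alacaoglu et al. (2022). Reveal each round in three substeps: all the replies, then $\sigma_t$, then $\mathcal S_t$.

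*Step 1: the potential.* By (P1) and the definition of $e_i$,

$$W(s^+)-W(s)\le\sum_{i\in\mathcal S_t}\big[e_i-f_i(a_i)+f_i(x^*)-\langle u_i,x^*\rangle+\langle y_i,c-x^*\rangle+\sigma_t\langle z_i,v_i\rangle\big]. \tag{8}$$

The last two terms have mean zero after summation, because $\sum_iy_i=0$ and $\sigma_t$ is independent. Let $s=(U,V,Z)$ now denote the final state, and put

$$F=\frac1m\sum_{t=1}^T\sum_{i=1}^n\big[f_i(a_i^t)-f_i(x^*)\big].$$

Sum (8) over $t$ and apply (P2). Since (P2) holds on every sample path, we may use random $w,w'$, provided that $\sum_iw_i=0$. We obtain

$$\mathbb E\big[F+\langle w,V\rangle+\langle w',Z\rangle\big]\le\Theta S\Big(\Gamma+\frac{\mathbb E[\![w]\!]^2+\mathbb E[\![w']\!]^2}\Gamma\Big)+STe. \tag{9}$$

*Step 2: the output.* Let $\bar V$ and $\bar g$ denote averages over all clients, and set

$$\Xi_i=\sum_t\big(\mathbf 1[i\in\mathcal S_t]-1/m\big)v_i^t .$$

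Since $\hat x=\frac1T\sum_tc^t-\frac mT\bar V$, we have $\frac1m\sum_t(\hat x-a_i^t)=V_i-\bar V-\Xi_i$. Summing the inequalities $f_i(\hat x)\le f_i(a_i^t)+\langle g_i,\hat x-a_i^t\rangle$ gives

$$ST\big(f(\hat x)-f^*\big)\le F+\langle w,V\rangle-\langle g,\Xi\rangle,\qquad w_i=g_i-\bar g. \tag{10}$$

For a unit vector $x$ that norms $\bar g$,

$$[\![g]\!]^2\ge\frac1S\sum_i\langle g_i,x\rangle^2\ge m\|\bar g\|_*^2=[\![(\bar g,\dots,\bar g)]\!]^2 .$$

Hence $[\![w]\!]\le2[\![g]\!]$.

*Step 3: the sampling error.* Let $d_t$ be the increment of the Doob martingale of $g$ in the substep that reveals $\mathcal S_t$. Put $w'=-\sum_t\sigma_td_t$. This is a predictable transform, because $\sigma_t$ is revealed before $\mathcal S_t$. Apply the UMD inequality in $E^*$ to $\sum_{i\in I}\gamma_ig_i$, for each fixed $I$ and $\gamma$, and average. This gives $\mathbb E[\![w']\!]^2\le\beta^2\,\mathbb E[\![g]\!]^2$.

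The martingale $\Xi$ moves only in the substeps that reveal $\mathcal S_t$. In such a substep, the Doob martingale of $Z$ moves by $\sigma_t$ times the increment of $\Xi$. Orthogonality of martingale increments therefore gives

$$\mathbb E\langle w',Z\rangle=-\mathbb E\langle g,\Xi\rangle.$$

Combining this with (9), (10) and $4+\beta^2\le5\beta^2$ proves (7). ∎

**Proof of Theorem 5.2.** Lemma B.2 provides $\Theta=18\beta^2$. Apply (7) with $e=0$ and $\Gamma=\beta\mathcal H$. ∎

**Proof of Theorem 5.3.** A stage starts from a point $x^\circ$ whose error $\delta$ satisfies $\mathbb E\delta\le\varepsilon_0$. It collects the gradients at $x^\circ$ in $m$ rounds. It then runs SMT on the losses

$$f_i+\langle\nabla f(x^\circ)-\nabla f_i(x^\circ),\,\cdot\,\rangle,$$

whose average is still $f$. Let $\delta'$ be the error of the output $\hat x$.

Convexity and smoothness give

$$\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(x^*)\|_*^2\le2L(f(x)-f^*).$$

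The same bound holds for $\|\nabla f(x)\|_*^2$. The corrected gradients at $\hat x$ are

$$g_i=[\nabla f_i(\hat x)-\nabla f_i(x^*)]-[\nabla f_i(x^\circ)-\nabla f_i(x^*)]+\nabla f(x^\circ).$$

Thus $\frac1n\sum_i\|g_i\|_*^2\le12L(\delta+\delta')$. By (1), $[\![g]\!]^2\le48\rho_m^2L(\delta+\delta')$.

Choose $\Gamma=16\beta\rho_m\sqrt{L\varepsilon_0}$ and $T=\lceil5\Theta\Gamma/\varepsilon_0\rceil$. Then (7) gives $\mathbb E\delta'\le\frac15(2\varepsilon_0+\mathbb E\delta')$, so $\mathbb E\delta'\le\varepsilon_0/2$.

Start with $x^\circ=0$ and $\varepsilon_0=L/2$, and halve $\varepsilon_0$ after each stage. There are $O(\log(L/\varepsilon))$ stages. Their lengths $T$ sum to $O(\Theta\beta\rho_m\sqrt{L/\varepsilon})$. ∎

## B A Potential for Every Norm

Write $\mathcal N(x,y)=\|x\|^2+\|y\|_*^2$.

**Lemma B.1.** *There is a convex function $\psi$ on $E\times E^*$ with $\beta^2\mathcal N\le\psi\le3\beta^2\mathcal N$ such that any three points $\zeta_j=(x_j,y_j)$ with mean $\bar\zeta$ satisfy*

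$$\psi(\zeta_0)+\psi(\zeta_1)+\psi(\zeta_2)-3\psi(\bar\zeta)\ge|\langle y_2-y_0,x_1-x_0\rangle|. \tag{11}$$

*Proof.* Consider a finite complete ternary tree labeled by points, in which each node is the mean of its children. Descend by independent uniform choices $\omega_k\in\{0,1,2\}$, ending at $(X,Y)$. At step $k$, let $(x_j,y_j)$ be the children of the current node. Let $r_k$ be the right side of (11), and let $\tau_k$ be the sign of the pairing in it. Define

$$X'=\sum_k\tau_k\frac{x_1-x_0}2(\mathbf 1_{\omega_k=1}-\mathbf 1_{\omega_k=0}),\qquad Y'=\sum_k\frac{y_2-y_0}2(\mathbf 1_{\omega_k=2}-\mathbf 1_{\omega_k=0}).$$

If we first reveal whether $\omega_k=2$ and then reveal $\omega_k$, then $X'$ is a predictable transform of $X$. If we first reveal whether $\omega_k=1$, then $Y'$ is a predictable transform of $Y$. Terms from different steps are orthogonal, so

$$\mathbb E\sum_kr_k=12\,\mathbb E\langle Y',X'\rangle\le6\beta^2\,\mathbb E\mathcal N(X,Y).$$

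Let $\psi(\zeta)$ be the infimum of $\mathbb E[3\beta^2\mathcal N(X,Y)-\frac13\sum_kr_k]$ over trees rooted at $\zeta$. The trivial tree gives the upper bound on $\psi$. The last display and Jensen's inequality give the lower bound.

Joining three trees at a new root, after padding them to equal depth with constant splits, gives (11). Taking $\zeta_2=(\zeta_0+\zeta_1)/2$ shows midpoint convexity. Since $\psi$ is locally bounded, it is convex. ∎

**Lemma B.2.** *For every norm and every $\Gamma>0$ there is an $18\beta^2$-potential.*

*Proof.* The function $\psi_\Gamma(x,y)=\Gamma\psi(x,y/\Gamma)$ also satisfies (11). For $\zeta=(x,y,z)\in E\times(E^*)^n\times(E^*)^n$, define

$$\Psi_I(\zeta)=3\,\mathbb E_\gamma\Big[\psi_\Gamma\Big(x,\sum_{i\in I}\gamma_iy_i\Big)+\psi_\Gamma\Big(x,\sum_{i\in I}\gamma_iz_i\Big)\Big],$$

$$W(s)=\max_{\zeta:\ \sum_iy_i=0}\Big[\langle s,\zeta\rangle-\sum_I\Psi_I(\zeta)\Big].$$

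The lower bound on $\psi$ shows that the maximum is attained and that $W(0)=0$. Testing with $\zeta=(x,w,w')$ and using the upper bound on $\psi$ gives (P2).

For (P1), let $\zeta=(c,y,z)$ be a maximizer. There are $s_I\in\partial\Psi_I(\zeta)$ such that $s-\sum_Is_I$ annihilates the constraint subspace. For any increment $\Delta=(\Delta x,\Delta y,\Delta z)$, put

$$D_I(\Delta)=\Psi_I(\zeta+\Delta)-\Psi_I(\zeta)-\langle s_I,\Delta\rangle\ge0 .$$

Apply (11) inside the expectation to the points $\zeta$, $\zeta+\Delta$ and $\zeta+\Delta'$. Affine terms cancel, and $D_I$ is nonnegative at the mean. Also, $3\,\mathbb E|\sum_i\gamma_it_i|\ge2\max_i|t_i|$ for real $t_i$. Hence, for all $i\in I$ and $\sigma=\pm1$,

$$D_I(\Delta)+D_I(\Delta')\ge2\,|\langle\Delta y_i'+\sigma\Delta z_i',\Delta x\rangle|. \tag{12}$$

For $i\in I$, define the even convex function

$$h_i(v)=\sup_{\Delta',\,\sigma}\Big[|\langle\Delta y_i'+\sigma\Delta z_i',v\rangle|-\tfrac12D_I(\Delta')\Big].$$

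By (12), $0\le h_i(\Delta x)\le\frac12D_I(\Delta)$, so $h_i$ is finite. By its definition, $h_i^*(\Delta y_i+\sigma\Delta z_i)\le\frac12D_I(\Delta)$.

For the update (4), the Fenchel–Young inequality now gives

$$\langle s^+-s,\Delta\rangle=\sum_{i\in\mathcal S}\big[\langle\Delta y_i+\sigma\Delta z_i,v_i\rangle-\langle u_i,\Delta x\rangle\big]\le\sum_{i\in\mathcal S}\big[h_i(v_i)+h_i^*(u_i)\big]+\sum_ID_I(\Delta).$$

Finally, maximizing over feasible $\Delta$,

$$W(s^+)=W(s)+\langle s^+-s,\zeta\rangle+\max_\Delta\Big[\langle s^+-s,\Delta\rangle-\sum_ID_I(\Delta)\Big].$$

The last two displays give (P1). ∎

## C Analysis in Adam's Geometry (Theorem 5.4)

**Lemma C.1.** *Formula (5) defines an $O(\log2d)$-potential.*

*Proof of (P1).* Work in one coordinate. The optimality of $b$ gives $\sum_iy_i=0$. Let $v_I$ and $u_I$ belong to the client sampled in group $I$. Since $|c|\le\sqrt2$, we have $|v_I|\le1+\sqrt2$.

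Keep $b$ fixed, which can only increase the new value of $W$. The vector $\xi=(V_i-b,Z_i)_{i\in I}/5$ moves by the Euclidean distance $\sqrt2|v_I|/5<\log2$. So $\cosh\|\xi\|_2$ at most doubles along the move. Its gradient and its Hessian have norm at most $\cosh\|\xi\|_2$.

Let $\delta_I$ be the change in $\Lambda_I$, and let $l_I$ be its linear part. The preceding bounds give

$$\delta_I\le l_I+\tfrac2{25}\Lambda_Iv_I^2,\qquad\delta_I^2\le\tfrac8{25}\Lambda_I^2v_I^2 .$$

By Cauchy–Schwarz, $(\sum_I\delta_I)^2\le\frac8{25}\Lambda\sum_I\Lambda_Iv_I^2$. With $u=\sum_Iu_I$, concavity of the square root yields

$$W^+-W\le-cu+\frac{2\Lambda}W\sum_Il_I+\frac{u^2}W+\frac{12\Lambda}{25W}\sum_I\Lambda_Iv_I^2 .$$

The first two terms are the linear terms in (P1). Since $\sum_IH_I=W/2$, the third is at most $\sum_Iu_I^2/(2H_I)$. Since $W^2\ge2\Lambda^2$, the fourth is at most $\sum_IH_Iv_I^2/2$.

*Proof of (P2).* In one coordinate, let $\omega_I=(\sum_{i\in I}[w_i^2+w_i'^2])^{1/2}$. Using $W\ge|U|+\Lambda$ and $\sum_iw_i=0$,

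$$Ux+\langle w,V\rangle+\langle w',Z\rangle-W\le\sum_I\Big[\omega_Ir_I-\frac\Gamma d\cosh\frac{r_I}5\Big]\le\sum_I5\omega_I\log\Big(1+\frac{10d\,\omega_I}\Gamma\Big).$$

Let $\Omega_I$ be the sum of $\omega_I$ over coordinates. Group $I$ contributes at most $5\Omega_I(\log(10d)+\Omega_I/\Gamma)$, which is $O(\log2d)(\Gamma+\Omega_I^2/\Gamma)$. By (3), $\sum_I\Omega_I^2\le\pi S([\![w]\!]^2+[\![w']\!]^2)$. Finally, $W(0)=\sqrt2\,S\Gamma$. ∎

**Lemma C.2.** *The local steps (6) have expected residual at most $23\,dG_2^2/(\Gamma K)$.*

*Proof.* All entries of $H=H_I$ are at least $\eta=\Gamma/(\sqrt2d)$. Put

$$q(x)=\tfrac12\|x-c\|_H^2-\langle y_i,x\rangle,\qquad A_k=k(k+1)/2,\qquad \delta_k=x_k-x_{k-1}.$$

For $k\ge1$, the point $x_k$ minimizes $\sum_{l=1}^kl(\langle g_l,\cdot\rangle+q)$ over $\mathcal B$. This function is $A_k$-strongly convex in $\|\cdot\|_H$. Comparing successive minima, and then comparing the last one with $x^*$, gives

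$$\sum_k\Big[k\big(\langle g_k,x_k-x^*\rangle+q(x_k)-q(x^*)\big)+\frac{A_{k-1}}2\|\delta_k\|_H^2\Big]+\frac{A_K}2\|x_K-x^*\|_H^2\le0 .$$

Let $b_k=G_2+\|g_k\|_2$. By convexity and unbiasedness,

$$\mathbb E[f_i(x_k)-f_i(x^*)]\le\mathbb E\big[\langle g_k,x_k-x^*\rangle+b_k\|\delta_k\|_2\big].$$

For $k\ge2$, Young's inequality gives $kb_k\|\delta_k\|_2-\frac12A_{k-1}\|\delta_k\|_H^2\le2b_k^2/\eta$. This also holds for $k=1$, because $\|\delta_1\|_2\le\|g_1\|_2/\eta$.

Use $\mathbb Eb_k^2\le4G_2^2$, divide by $A_K$, and apply Jensen's inequality:

$$\mathbb E\Big[f_i(a_i)+q(a_i)-f_i(x^*)-q(x^*)+\tfrac12\|x_K-x^*\|_H^2\Big]\le\frac{16G_2^2}{\eta K}.$$

Expanding the last square around $c$ shows that the bracket equals $e_i$. ∎

**Proof of Theorem 5.4.** Both $\Theta$ and $\beta$ are $O(\log2d)$, so Appendix A gives the first claim. For the second, insert Lemma C.2 into (7) and take $\Gamma=\beta\mathcal H+G_2\sqrt{dT/(\Theta K)}$. ∎

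## D Proof of the Lower Bounds

Consider a complete $Q$-ary tree. Each internal node points to an independent uniform child. The *even* player knows the pointers at even depths, and the *odd* player knows the rest. Following the pointers from the root leads to the *true leaf*.

**Lemma D.1.** *Suppose that the players alternate $t$ messages of $B$ bits, starting with the player who does not own the root. Suppose that the depth exceeds $t$. A list of at most $J$ leaves, determined by the transcript and public randomness, contains the true leaf with probability at most $J/Q+t\sqrt{B/Q}$.*

*Proof.* The case $t=0$ is immediate. For $t\ge1$, fix the protocol's randomness. Let $P_1,\dots,P_Q$ be the first speaker's independent inputs in the subtrees of the root, and let $\mu$ be the first message. Their mutual informations satisfy $\sum_jI(\mu;P_j)\le B$.

We construct a protocol for one subtree. Publicly sample a uniform index $j$, and sample $\mu$ from its marginal distribution. Place the given input in subtree $j$, and let the root point to $j$. The first speaker samples its remaining inputs conditionally on $(\mu,P_j)$, choosing arbitrarily if that pair has probability zero. The other player samples its remaining inputs independently. They continue from the second message and restrict the list to subtree $j$.

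By Pinsker's and Jensen's inequalities, this changes the joint distribution by at most $\sqrt{B/Q}$ in total variation. The new protocol has $t-1$ messages, and its first speaker does not own the new root. Induction completes the proof. ∎

**Proof of Theorem 6.1.** By scaling, take $G=L=1$. Normalize the norm of $\ell_p^M(E)$ as $(\frac1M\sum_r\|x_r\|^p)^{1/p}$, with the maximum for $p=\infty$. On $\mathbb R^M$ use the inner product $(a,a')=\frac1M\sum_ra_ra_r'$ and its norm $|\cdot|$.

*Step 1: parameters.* Form $k=\lfloor n/2\rfloor\ge n/3$ pairs of clients. Give any remaining client the zero loss. Choose $\phi_1,\dots,\phi_k$ attaining $\rho_k(E)$. By (2) and subadditivity,

$$\theta:=\frac1k\,\mathbb E\Big\|\sum_i\gamma_i\phi_i\Big\|_*\in\Big[\frac{\rho_n}{3n},\,1\Big].$$

Set

$$\ell=\lceil4N/k\rceil,\quad D=2\ell+1,\quad\alpha=\theta/D,\quad J=\lceil128/\alpha^2\rceil,\quad Q=\max\{8J,\,256\ell^2B\}.$$

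Then $D\le27N/n$, so $\alpha\ge\rho_n/(81N)$. Each pair receives its own $Q$-ary tree of depth $D$.

*Step 2: public vectors.* For each block $r\le M$, draw an independent uniform shift $s_r$ modulo $k$. Set $\phi_{i,r}=\phi_{i+s_r}$, and define

$$A_ix=(\langle\phi_{i,r},x_r\rangle)_{r\le M}.$$

Since $p\ge2$, we have $|A_ix|\le\|x\|$.

For each pair $i$ and each non-root node $\pi$, draw an independent standard Gaussian vector $\zeta_{i,\pi}\in\mathbb R^M$. Write $\pi_t$ for the ancestor of $\pi$ at depth $t$. With sums over $1\le t\le\operatorname{depth}(\pi)$, set

$$X_{i,\pi}=\frac1{\sqrt D}\sum_t\zeta_{i,\pi_t},\qquad Y_{i,\pi}=\frac1{\sqrt D}\sum_t(-1)^{t-1}\zeta_{i,\pi_t}.$$

For a tuple of leaves $\lambda=(\lambda_1,\dots,\lambda_k)$, let $x_r^\lambda$ be a unit vector norming $\sum_iX_{i,\lambda_i,r}\phi_{i,r}$, chosen by a fixed measurable rule. Then $\|x^\lambda\|=1$.

Let $\chi(\pi,\lambda_i)$ be $1$ if the deepest common ancestor of $\pi$ and $\lambda_i$ has odd depth, and $0$ otherwise. In each block, the variables $X_{i,\lambda_i,r}$ are independent standard Gaussians. The covariance of $Y_{i,\pi,r}$ with $X_{i,\lambda_i,r}$ is $\chi(\pi,\lambda_i)/D$, and it is independent of the others. Gaussian regression, followed by averaging over the shift, gives

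$$\mathbb E\,(Y_{i,\pi},A_ix^\lambda)=\alpha\,\chi(\pi,\lambda_i).$$

We claim that some realization satisfies, for all $i,\lambda,\pi$ and $\pi'\ne\pi$,

$$\big|(Y_{i,\pi},A_ix^\lambda)-\alpha\chi(\pi,\lambda_i)\big|\le\frac\alpha8,\qquad|Y_{i,\pi}|,\,|\zeta_{i,\pi}|\le2,\qquad|(\zeta_{i,\pi},\zeta_{i,\pi'})|\le\frac{\alpha^2}{32}. \tag{13}$$

Each condition concerns an average of $M$ independent variables with bounded subexponential norm. By Bernstein's inequality, it fails with probability at most $2e^{-\Omega(M\alpha^4)}$. There are $Q^{O(kD)}$ conditions, where $kD=O(N)$ and $Q=O(N^2B)$. The hypothesis on $M$ and a union bound prove the claim. Fix such a realization.

*Step 3: losses.* Call a node *consistent* with a player if the path to it follows all of that player's pointers along the way. For pair $i$, define

$$C_i^{\rm even}=\{a:|a|\le1,\ (Y_{i,\pi},a)\ge7\alpha/8\text{ for all odd-depth }\pi\text{ consistent with the even player}\},$$

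$$C_i^{\rm odd}=\{a:|a|\le1,\ (Y_{i,\pi},a)\le\alpha/8\text{ for all even-depth }\pi\text{ consistent with the odd player}\}.$$

A client with set $C$ has loss $\operatorname{dist}(A_ix,C)$ in the Lipschitz case and $\frac12\operatorname{dist}(A_ix,C)^2$ in the smooth case. These losses are convex and have constant $1$. Each depends only on that client's pointers.

Let $\lambda$ be the tuple of true leaves. A path consistent with the even player can leave the true path only at a node of odd depth. Hence $\chi=1$ in all of that player's constraints. Likewise, $\chi=0$ in all of the odd player's constraints. By (13), $f(x^\lambda)=0$, so Assumption 5.1 holds.

*Step 4: decoding.* Call pair $i$ *solved* if $a=A_i\hat x$ is within $\alpha/16$ of both its sets. In that case $|a|\le2$. The constraints at the true leaf and at its parent give

$$(Y_{i,\lambda_i},a)\ge3\alpha/4,\qquad (Y_{i,\operatorname{parent}(\lambda_i)},a)\le\alpha/4.$$

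Subtracting gives $(\zeta_{i,\lambda_i},a)\ge\alpha/2$.

Suppose that $j$ leaves satisfy this last inequality, for some $a$ with $|a|\le2$. Summing their vectors and using (13) gives

$$j^2\alpha^2/16\le4j+j^2\alpha^2/32,$$

so $j\le J$. Thus $\hat x$ determines a list of at most $J$ leaves, which contains the true leaf whenever the pair is solved.

*Step 5: counting uploads.* Draw all pointers independently. Let $N_i$ be the number of uploads by pair $i$. Since $\sum_iN_i\le N$, at most a quarter of the pairs have $N_i>\ell$.

Fix $i$, and make all other inputs public. The two players can simulate the whole protocol, including the choice of who speaks. They abort if $N_i$ would exceed $\ell$. With padding, this takes $2\ell$ alternating messages. By Lemma D.1,

$$\Pr(\text{pair $i$ is solved and }N_i\le\ell)\le J/Q+2\ell\sqrt{B/Q}\le1/4 .$$

In expectation, at least half of the pairs are therefore unsolved. The expected error is at least $\alpha/96$ in the Lipschitz case and $\alpha^2/3072$ in the smooth case. In each case, some fixed choice of pointers attains the bound.

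Finally, the Lipschitz losses have constant $1$ on $\ell_2^M(E)$. Applying (1) in each block gives

$$\rho_n(\ell_2^M(E))\le2\rho_n(E). \tag{14}$$

Increasing $p$ only decreases the dual norm. Hence $\|g\|_\gamma\le2\rho_n(E)$. ∎

**Proof of Corollary 6.2.** The upper bounds are Theorems 5.2–5.4 with $S=1$. The additive term in Theorem 5.3 is absorbed because $N\ge Cn\log n$.

For (a), use (14) and $\beta(\ell_2^M(E))=\beta(E)$, which holds block by block.

For (b), apply Theorem 6.1 with $E=\ell_p^n$, so that $\ell_p^M(E)=\ell_p^{Mn}$. For the spectral norm, apply the $\ell_\infty$ losses to the diagonal of the matrix.

For (c), take $p=\infty$ and $E=\ell_\infty^b$, where $b=\lfloor\mathcal H^2/(nG^2)\rfloor\in[1,n]$. Comparison with the Euclidean norm gives $\rho_n(E)\le\sqrt{nb}$. Repeating each coordinate vector $\lfloor n/b\rfloor$ times gives $\rho_n(E)=\Omega(\sqrt{nb})$. Now apply Theorem 6.1 with Lipschitz constant $G/2$. ∎

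**Finite Precision.** SMT uploads real vectors, while Theorem 6.1 counts bits. Suppose that the gradients on $\mathcal B$ have some known bound, as they do in the hard instances.

By the quadratic bounds on $\psi$, the functions $W$ and $h_i$ are Lipschitz on bounded sets, and $(c,y,z)$ is bounded on bounded sets of states. The constants are polynomial in $\beta\le\sqrt d$. By induction over rounds, all replies are bounded polynomially in $d$ when the other parameters are fixed.

Round each reply to an $\eta$-net, keeping $a_i$ in $\mathcal B$. Then (8) holds with $e_i$ replaced by $\eta\operatorname{poly}(d)$, and the rest of Lemma A.1 is unchanged. Rounded gradients at a restart still give corrections that sum to zero. Thus $B=O(d\log2d)$ bits suffice, with a constant depending on the other parameters. This is compatible with the dimension condition in Theorem 6.1.
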